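# Undecidability of conditional independence for positive and Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether finitely many conditional independence statements imply another one, either for strictly positive distributions on finite state spaces of unrestricted size, or for regular Gaussian vectors of unrestricted dimension. This holds even when each statement concerns two variables and conditions on at most one, and it extends to every class containing one of these two. Neither of the two classes has a sound and complete recursively enumerable system of axioms, and it is undecidable whether a compositional graphoid is induced by a probability distribution. For Gaussian vectors, implication remains undecidable when the premises are the Markov properties of an undirected and a bidirected graph with the same skeleton, or of a directed acyclic graph and its reversal.

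## 1. Introduction

### 1.1. Introduction and motivation

Reasoning in graphical models rests on a few axioms for conditional independence. Every distribution satisfies the semi-graphoid axioms. Strictly positive distributions also satisfy intersection, and regular Gaussian distributions satisfy both intersection and composition. Sadeghi and Lauritzen [18] showed that these six axioms, which define a compositional graphoid, derive every separation in a maximal ribbonless graph from the statements attached to its missing edges.

We ask what must be added to the axioms when the premises do not come from a single graph. For general discrete distributions, implication is known to be undecidable [10, 13]. The proofs depend on variables that are exact functions of other variables, which positivity and regularity exclude. One might therefore hope for a complete calculus under the assumptions that statisticians usually make.

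Our main result is that there is none. Implication is undecidable for every class that contains all strictly positive discrete distributions or all regular Gaussian distributions. Here the finite state spaces, or the dimensions of the Gaussian variables, are unrestricted. This is the sense in which the six axioms hold, since their letters stand for sets of variables of any size. It follows that one cannot decide whether a compositional graphoid is probabilistic.

For Gaussian vectors the boundary lies between one graph and two. Zero blocks in a covariance matrix have their consequences described by a bidirected graph, and zero blocks in its inverse by an undirected graph. We show that when the same pattern of zeros is imposed on both matrices, the consequences are undecidable.

The method starts from the two statements $\langle i,j\mid k\rangle$ and $\langle i,j\mid l\rangle$, which force two products of conditional expectation operators to agree. Such equations are homogeneous, so their matrix solutions can be scaled down and realised close to independence. They can also force an operator to be self-adjoint, which allows its higher powers to be cancelled. This is enough to simulate the word problem for semigroups.

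### 1.2. Some earlier results on axioms for independence

The search for complete axioms goes back to Pearl [15]; see also [4]. Studený [19] proved that discrete distributions admit no finite complete characterisation, and Sullivant [20] proved the same for regular Gaussian distributions. Such results do not exclude an algorithm. Indeed, implication for scalar Gaussian variables is decidable by Tarski's theorem [21]; its complexity is studied in [2].

Li [13] and Kühne and Yashfe [10] proved undecidability for discrete distributions in which zero probabilities are allowed. Li [14] extended this to premises given by two directed acyclic graphs. We are not aware of an earlier undecidability result under positivity or for regular Gaussian vectors. Scalar Gaussian models with zeros in both the covariance and the concentration matrix are studied in [3].

Reduction from a semigroup word problem was used by Herrmann [8] for database dependencies and then by Li [13]; our encoding is different. We also use several classical devices: conditional expectation operators [16], expansions of binary densities about independence [1], the anticommuting signing of a hypercube, and dilation of a contraction to an orthogonal matrix [7].

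### 1.3. Structure of the paper

Section 2 gives the definitions and the published results that we use. Section 3 translates word problems into equations between operators on the edges of a bipartite graph. Section 4 proves the main theorem and draws its consequences for axioms and faithfulness. Section 5 treats premises given by graphs and discusses the assumptions.

## 2. Basic definitions and concepts

### 2.1. Independence models and graphs

An *independence model* over a finite set $V$ is a set of statements $\langle A,B\mid C\rangle$, where $A,B,C$ are disjoint subsets of $V$. Statements with $A$ or $B$ empty are always included. The model is a *semi-graphoid* if it is symmetric in $A$ and $B$ and

$$\langle A,B\cup D\mid C\rangle\iff\langle A,B\mid C\cup D\rangle\text{ and }\langle A,D\mid C\rangle .$$

It is a *graphoid* if, in addition, $\langle A,B\mid C\cup D\rangle$ and $\langle A,D\mid C\cup B\rangle$ imply $\langle A,B\cup D\mid C\rangle$. It is *compositional* if $\langle A,B\mid C\rangle$ and $\langle A,D\mid C\rangle$ imply $\langle A,B\cup D\mid C\rangle$. We identify a statement with its symmetric version.

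For mixed graphs we follow the terminology of [18]. The *global Markov property* requires every $m$-separation to be an independence. Apart from undirected graphs, we need only simple graphs with arrows and arcs (bidirected edges) and no directed cycles. These are ribbonless, and their *pairwise Markov property* requires

$$\langle i,j\mid(\operatorname{an}(i)\cup\operatorname{an}(j))\setminus\{i,j\}\rangle\quad\text{for all non-adjacent } i,j,$$

where $\operatorname{an}$ denotes ancestors. Such a graph is *maximal* if and only if no two non-adjacent nodes are joined by a path whose inner nodes are all colliders and ancestors of an endpoint [18, Theorem 2]. For a maximal ribbonless graph and a compositional graphoid, the two Markov properties are equivalent [18, Theorem 3].

### 2.2. Distributions and rules

A *distribution over $V$* is the joint law of random variables $(X_v)_{v\in V}$ with values in arbitrary measurable spaces. Its conditional independencies form an independence model, to which it is *faithful*. A model is *probabilistic* if it has a faithful distribution.

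A distribution is *positive discrete* if all state spaces are finite and all joint outcomes have positive probability. It is *regular Gaussian* if each $X_v$ is a vector of finite dimension and the joint law is Gaussian with positive definite covariance matrix. No bound is placed on the numbers of states or on the dimensions. Positive discrete distributions induce graphoids, and regular Gaussian distributions induce compositional graphoids [11, 18].

A *rule* over $V$ consists of a set $\Pi$ of statements, the premises, and a statement $\sigma$, the conclusion. A *counterexample* is a distribution that satisfies $\Pi$ and violates $\sigma$. The rule is *valid* for a class of distributions if the class contains no counterexample. It has *order one* if all its statements are of the form $\langle i,j\mid\varnothing\rangle$ or $\langle i,j\mid k\rangle$ for single nodes $i,j,k$.

### 2.3. Word problems

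An *instance* consists of a finite alphabet, a finite list of equations between non-empty words, and one further equation $u=v$. It is *true* if every assignment of the letters to elements of a semigroup that satisfies the list also satisfies $u=v$. It is *finitely refutable* if some assignment in a finite semigroup satisfies the list and violates $u=v$.

Two disjoint sets are *recursively inseparable* if no decidable set contains one of them and is disjoint from the other. Our source of undecidability is the following.

**Theorem** (Gurevich [5]; Gurevich and Lewis [6]). *The true instances and the finitely refutable instances are recursively inseparable.*

We first put instances into a convenient form.

**Lemma 1.** *From an instance one can compute an alphabet $\mathcal A$, letters $\alpha,\zeta\in\mathcal A$, and a finite set $\mathcal E$ of equations $ab=c$ with $a,b,c\in\mathcal A$, such that:*

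1. *if the instance is true, then $\alpha=\zeta$ in the semigroup presented by $\mathcal E$;*
2. *if it is finitely refutable, then there are real square matrices $(M_a)_{a\in\mathcal A}$ satisfying $\mathcal E$ with $M_\zeta=0$ and $M_\alpha\ne0$.*

*Proof.* Add two letters $\lambda,\rho$. Let $\mathcal W$ consist of all single letters and all non-empty prefixes of $\lambda u\rho$, of $\lambda v\rho$, and of the sides of the listed equations. Let $\mathcal A$ be the quotient of $\mathcal W$ obtained by identifying the two sides of each listed equation. Let $\mathcal E$ contain $[w][x]=[wx]$ whenever $wx\in\mathcal W$, $w$ is non-empty and $x$ is a letter. Put $\zeta=[\lambda u\rho]$ and $\alpha=[\lambda v\rho]$.

Under $\mathcal E$, each $[w]$ equals the product of the classes of its letters. Hence the listed equations hold, and part 1 follows.

For part 2, take a refuting finite semigroup and adjoin an identity $1$. Index matrices by its elements. For an original letter $x$, let $M_x$ have $(g,h)$ entry one if $gx=h$, and zero otherwise. Let $M_\lambda$ and $M_\rho$ be the coordinate projections onto $1$ and onto the value of $v$, respectively. Define $M_{[w]}$ as the product along $w$. This is well defined and satisfies $\mathcal E$. For an original word $w$, the product along $\lambda w\rho$ is non-zero exactly when $w$ and $v$ have the same value. ∎

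## 3. Square systems

In this section we fix an instance, together with $\mathcal A,\mathcal E,\alpha,\zeta$. Hilbert spaces are real and operators are bounded.

### 3.1. Homogeneous equations

Add a letter $\tau$, and let $\mathcal E'$ consist of the equations

$$ab=\tau c\quad(ab=c\text{ in }\mathcal E),\qquad \tau a=a\tau\quad(a\in\mathcal A),\qquad \tau\tau=\tau^*\tau^*,$$

where the star denotes the adjoint. Every side now has length two. The matrices of Lemma 1 satisfy $\mathcal E'$ when we put $M_\tau=I$.

**Lemma 2.** *Suppose that the instance is true. If operators $(T_a)_{a\in\mathcal A\cup\{\tau\}}$ on a Hilbert space satisfy $\mathcal E'$ and $T_\zeta=0$, then $T_\tau^2T_\alpha=0$.*

*Proof.* By Lemma 1, a finite sequence of words leads from $\alpha$ to $\zeta$, each step applying an equation of $\mathcal E$ in one direction or the other. Let $\ell$ exceed the lengths of all these words, and write $T_w$ for the product along $w$.

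Since $T_\tau$ commutes with each $T_a$, and $T_aT_b=T_\tau T_c$ for each equation of $\mathcal E$, the operator $T_\tau^{\ell-|w|}T_w$ is unchanged at every step. Thus

$$T_\tau^{\ell-1}T_\alpha=T_\tau^{\ell-1}T_\zeta=0 .$$

The operator $S=T_\tau^2$ is self-adjoint, so $S$ and $S^\ell$ have the same kernel. As $S^\ell T_\alpha=0$, we obtain $ST_\alpha=0$. ∎

### 3.2. Square systems and their representations

A *square system* is a finite simple bipartite graph with a set of *marked* pairs of distinct nodes, such that each marked pair has exactly one or exactly two common neighbours.

Let $\theta\in\{1,-1\}$. A *representation of sign $\theta$* assigns a Hilbert space $H_i$ to each node, and operators $R_{ij}:H_j\to H_i$ with $R_{ji}=R_{ij}^*$ to each edge. For each marked pair $\{i,j\}$ we require

$$R_{ik}R_{kj}=\theta R_{il}R_{lj}\quad\text{if its common neighbours are }k\ne l,\tag{1}$$

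$$R_{ik}R_{kj}=0\quad\text{if its only common neighbour is }k.\tag{2}$$

It is a *matrix representation* if all the $H_i$ equal $\mathbb R^d$ for some $d$.

The *value* of a walk $\pi=\langle i_0,\dots,i_n\rangle$ is $R(\pi)=R_{i_0i_1}\cdots R_{i_{n-1}i_n}$, which is the identity when $n=0$. Replacing a subwalk $\langle i,k,j\rangle$ by $\langle i,l,j\rangle$ as in (1) is called a *flip*. A flip multiplies the value by $\theta$.

### 3.3. The square system of an instance

Put $m=8|\mathcal E'|$, $L=6m+6$ and $n=2L$. We construct a graph $\Gamma$ in three steps.

*Step 1: threads.* Take four *hubs* $o_r$, $r\in\mathbb Z/4\mathbb Z$. For each $r$, add:

- a path $P_{a,r}$ of length $L$ from $o_r$ to $o_{r+1}$, for each $a\in\mathcal A\cup\{\tau\}$;
- a path $Q_{e,r}$ of length $n$ from $o_r$ to $o_{r+2}$, for each $e\in\mathcal E'$.

These *threads* have disjoint sets of inner nodes, and together they form the *base graph*.

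Each side of an equation determines a path of length $n$ from $o_r$ to $o_{r+2}$. For a side $ab$ it is $P_{a,r}$ followed by $P_{b,r+1}$. For $\tau^*\tau^*$ it is the reverse of $P_{\tau,r-1}$ followed by the reverse of $P_{\tau,r-2}$.

*Step 2: patches.* There are $m$ choices of an equation $e$, a side of $e$, and an index $r$. Number them $g=1,\dots,m$. For choice $g$, let

$$p=\langle v_0,\dots,v_n\rangle,\qquad q=\langle v'_0,\dots,v'_n\rangle$$

be the path of that side and the thread $Q_{e,r}$. They share only their endpoints, and form an induced cycle of the base graph. Put $s=3g+1$.

Add a path on new nodes $z_2,\dots,z_{n-2}$. Join $z_t$ to $v_{t-1}$ and $v'_{t-1}$ when $t\le s$, and to $v_{t+1}$ and $v'_{t+1}$ when $t\ge s$. Mark the following pairs, and also those obtained by exchanging $v$ and $v'$.

| Type | Marked pair | Range | Common neighbours |
|---|---|---|---|
| central | $\{v_{s-1},v_{s+1}\}$ | | $v_s,\ z_s$ |
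| right | $\{z_t,v_{t+2}\}$ | $s\le t\le n-3$ | $v_{t+1},\ z_{t+1}$ |
| left | $\{v_{t-2},z_t\}$ | $3\le t\le s$ | $v_{t-1},\ z_{t-1}$ |
| right end | $\{z_{n-2},v_n\}$ | | $v_{n-1},\ v'_{n-1}$ |
| left end | $\{v_0,z_2\}$ | | $v_1,\ v'_1$ |

We call the cycle with its new nodes a *patch*, and $v_s,v'_s$ its *centres*. A centre has distance $3g+1<L/2$ from the nearest hub in the base graph, so it is a centre of only one patch.

*Step 3: zeros.* For each $r$, mark the endpoints of the subpath formed by the last two edges of $P_{\zeta,r}$.

**Lemma 3.** *The graph $\Gamma$ is a square system with common neighbours as in the table. If $x,k,x'$ are consecutive nodes of a thread and $k$ is not a centre, then $k$ is the only common neighbour of $x$ and $x'$. In particular, this applies to the pairs of Step 3.*

*Proof.* All threads have even length, and the edges of a patch join nodes with consecutive indices. Hence $\Gamma$ is bipartite.

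No edges were added between base nodes, so each patch is an induced subgraph. It contains all neighbours of its nodes $z_t$. For a marked pair involving some $z_t$, a common neighbour therefore lies in the patch and has the index between those of the pair. This gives the last four rows of the table.

Now let $x,k,x'$ be consecutive on a thread. The only common neighbour of $x,x'$ in the base graph is $k$. Suppose that a node $z_t$ of some patch is adjacent to both. One of $x,x'$ is an inner node of the thread, so the thread belongs to that patch, and the indices of $x,x'$ there differ by two. Only $z_s$ has base neighbours with two different indices. Thus $t=s$ and $k$ is a centre of the patch. This proves the first row and the remaining assertions. ∎

Let $\omega=\langle w_0,\dots,w_N\rangle$, with $N=3L$, be the path formed by $P_{\tau,0}$, $P_{\tau,1}$ and $P_{\alpha,2}$. It is an induced path in $\Gamma$.

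**Proposition 1.** *Let $\theta\in\{1,-1\}$.*

1. *If the instance is true, then $R(\omega)=0$ in every representation of $\Gamma$ of sign $\theta$.*
2. *If it is finitely refutable, then $\Gamma$ has a matrix representation of sign $\theta$ with $R(\omega)\ne0$.*

*Proof.* *Part 1.* Consider a patch. On $p$, flip $v_s$ to $z_s$. Then flip $v_t$ to $z_t$ for $t=s+1,\dots,n-2$, and afterwards for $t=s-1,\dots,2$. These $n-3$ flips give

$$\langle v_0,v_1,z_2,\dots,z_{n-2},v_{n-1},v_n\rangle .$$

The same procedure applies to $q$, and the two resulting paths differ by the two end flips. The total number of flips is even, so $R(p)=R(q)$. Hence the two sides of each equation $e$, read from $o_r$, have the same value $R(Q_{e,r})$.

On $\bigoplus_r H_{o_r}$, let $T_a$ have $(r,r+1)$ block $R(P_{a,r})$ for each $r$, and all other blocks zero. We have just shown that these operators satisfy $\mathcal E'$. Step 3 and (2) give $T_\zeta=0$. By Lemma 2, $T_\tau^2T_\alpha=0$, and the $(0,3)$ block of this operator is $R(\omega)$.

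*Part 2.* First let $\theta=1$, and take the matrices of Lemma 1 with $M_\tau=I$. We specify each edge in one direction, the other direction carrying the transpose.

Along each thread, give every edge but the last the value $I$. The last edge of $P_{a,r}$ has value $M_a$. The last edge of $Q_{e,r}$ has the common value of the two sides of $e$. Then (2) holds, and $R(p)=R(q)$ in every patch. For $t\ge s$ put

$$R_{z_tv_{t+1}}=R(v_0,\dots,v_{t+1}),\qquad R_{z_tv'_{t+1}}=R(v'_0,\dots,v'_{t+1}),$$

and give all remaining new edges the value $I$.

For central, left and left end pairs, both sides of (1) equal $I$, because $s+1<L$. For a right pair both equal $R(v_0,\dots,v_{t+2})$, or its primed version. For the right end pair they equal $R(p)$ and $R(q)$. Thus (1) holds, and $R(\omega)=M_\alpha\ne0$.

For $\theta=-1$, negate in each patch the values on all edges of the forms

$$z_tz_{t+1},\qquad v_{t-1}z_t,\qquad z_tv'_{t+1}.$$

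The four-cycle of an unprimed left pair or a primed right pair contains three negated edges. Every other four-cycle given by the table contains one. So (1) holds with $\theta=-1$, while (2) and $R(\omega)$ are unchanged. ∎

## 4. Undecidability of rules

### 4.1. Distributions and operators

Two lemmas take us from distributions to operators and back.

Given a distribution, let $H_i$ be the space of square integrable functions of $X_i$ with mean zero. Define $R_{ij}:H_j\to H_i$ by $R_{ij}f=E(f\mid X_i)$.

**Lemma 4.** *We have $R_{ji}=R_{ij}^*$. The statement $\langle i,j\mid\varnothing\rangle$ holds if and only if $R_{ij}=0$, and $\langle i,j\mid k\rangle$ implies $R_{ij}=R_{ik}R_{kj}$.*

*Proof.* For $h\in H_i$ and $f\in H_j$, the inner product of $h$ with $R_{ij}f$ is $E(hf)$. This gives the first assertion, and also the second on taking centred indicators. Under $\langle i,j\mid k\rangle$,

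$$E(f\mid X_i)=E\{E(f\mid X_i,X_k)\mid X_i\}=E\{E(f\mid X_k)\mid X_i\}.\qquad∎$$

**Lemma 5.** *Let $\Pi$ be the set of premises of a rule of order one, in which no two statements of the form $\langle i,j\mid k\rangle$ involve the same three nodes. Let $S_{ij}=S_{ji}^\top$, for $i\ne j$, be $d\times d$ matrices that depend on $\varepsilon>0$ and tend to zero with it. Suppose that*

$$S_{ij}=0\ \text{ for }\langle i,j\mid\varnothing\rangle\in\Pi,\qquad S_{ij}=S_{ik}S_{kj}\ \text{ for }\langle i,j\mid k\rangle\in\Pi .$$

*Then, for small $\varepsilon$, there are a regular Gaussian and a positive discrete distribution that satisfy $\Pi$, and in which $X_i$ and $X_j$ are dependent whenever $S_{ij}\ne0$.*

*Proof.* The matrix with diagonal blocks $I$ and off-diagonal blocks $S_{ij}$ is positive definite for small $\varepsilon$. In the corresponding Gaussian distribution, the conditional covariance of $X_i$ and $X_j$ given $X_k$ is $S_{ij}-S_{ik}S_{kj}$. This settles the Gaussian case.

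For the discrete case, let each $x_i$ range over $\{-1,1\}^d$, and put $f_{ij}=x_i^\top S_{ij}x_j$. For $\langle i,j\mid k\rangle\in\Pi$ put

$$g_{ij\mid k}=f_{ik}f_{kj}-f_{ij}.$$

This function is linear in $x_i$ and in $x_j$, so its uniform average over either is zero. Its average over $x_k$ is $x_i^\top(S_{ik}S_{kj}-S_{ij})x_j=0$. For small $\varepsilon$, the function

$$1+\sum_{\{i,j\}}f_{ij}+\sum_{\langle i,j\mid k\rangle\in\Pi}g_{ij\mid k}$$

is therefore a strictly positive density with respect to the uniform distribution. Marginalising out a variable deletes exactly the terms in which it occurs.

The density of $(X_i,X_j)$ is thus $1+f_{ij}$, so these variables are independent if and only if $S_{ij}=0$. For $\langle i,j\mid k\rangle\in\Pi$, the density of $(X_i,X_j,X_k)$ is

$$1+f_{ik}+f_{kj}+f_{ij}+g_{ij\mid k}=(1+f_{ik})(1+f_{kj}),$$

which gives the required conditional independence. ∎

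### 4.2. The main theorem and its consequences

**Theorem 1.** *The following two sets are recursively inseparable:*

1. *the rules of order one that are valid for all distributions;*
2. *the rules of order one that have both a positive discrete and a regular Gaussian counterexample.*

*Proof.* Given an instance, construct $\Gamma$ and $\omega$. Let $V$ consist of the nodes of $\Gamma$ and one further node $y$. Let $\Pi$ consist of

- $\langle i,j\mid k\rangle$ for each marked pair $\{i,j\}$ and each common neighbour $k$;
- $\langle i,j\mid\varnothing\rangle$ for each marked pair with only one common neighbour;
- $\langle y,w_{t+1}\mid w_t\rangle$ for $0\le t<N$.

Let $\sigma=\langle y,w_N\mid\varnothing\rangle$.

Suppose that the instance is true, and take any distribution satisfying $\Pi$. By Lemma 4, its operators on the edges of $\Gamma$ form a representation of sign $1$. The third group of premises and Proposition 1 give

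$$R_{yw_N}=R_{yw_0}R(\omega)=0 .$$

Hence $\sigma$ holds.

Suppose instead that the instance is finitely refutable. Let $R$ be a matrix representation of sign $1$ with $R(\omega)\neq0$, and define

$$
\begin{aligned}
S_{ij}&=\varepsilon R_{ij}&&\text{for each edge }ij,\\
S_{ij}&=\varepsilon^2R_{ik}R_{kj}&&\text{for each marked pair with common neighbour }k,\\
S_{yw_t}=S_{w_ty}^\top&=\varepsilon^{t+1}R(w_0,\dots,w_t)&&\text{for }0\le t\le N .
\end{aligned}
$$

Set all other blocks to zero. Since $\Gamma$ has no triangles, marked pairs are not edges and no two premises involve the same three nodes. By (1), the second line does not depend on the choice of $k$. The equations of Lemma 5 hold by construction and by (2), and $S_{yw_N}\ne0$. That lemma supplies both counterexamples.

The rule is computable from the instance. A decidable set separating the two sets of rules would therefore separate true from finitely refutable instances, which is impossible. ∎

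The counterexamples can be taken arbitrarily close to independence. Assuming weak dependence therefore does not restore decidability.

**Corollary 1.** *Let $\mathcal P$ be any class that contains all positive discrete distributions or all regular Gaussian distributions. Then validity for $\mathcal P$ is undecidable, even for rules of order one.*

*Proof.* The rules valid for $\mathcal P$ include the first set in Theorem 1 and exclude the second. ∎

This covers the distributions with positive densities, the distributions that induce graphoids, and those that induce compositional graphoids.

**Corollary 2.** *For the positive discrete distributions, and likewise for the regular Gaussian distributions, the valid rules are not recursively enumerable. Moreover, no computable function of $|V|$ bounds the numbers of states, or the dimensions, needed for a counterexample to an invalid rule.*

*Proof.* For fixed numbers of states or fixed dimensions, a counterexample is a real solution of finitely many polynomial equations and inequalities. Its existence is decidable [21]. The invalid rules are therefore recursively enumerable. Either an enumeration of the valid rules or a computable bound would make validity decidable, contrary to Corollary 1. ∎

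Thus, for these two classes, every sound proof system with mechanically checkable proofs misses a valid rule. This includes systems with infinitely many axioms or with auxiliary variables.

**Corollary 3.** *Each of the following questions is undecidable:*

1. *whether a given compositional graphoid is probabilistic;*
2. *whether a given compositional graphoid has a faithful regular Gaussian distribution;*
3. *whether a given graphoid has a faithful positive discrete distribution.*

*Proof.* Given a rule over $V$, list the finitely many compositional graphoids over $V$ that contain its premises and omit its conclusion. If the rule is valid for all distributions, none of them is probabilistic. If it has a regular Gaussian counterexample, the model of that counterexample is on the list. An algorithm for question 1 or 2 would thus contradict Theorem 1. For question 3, list graphoids and use the discrete counterexample. ∎

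## 5. Markov properties for several graphs

### 5.1. A fixed number of ribbonless graphs

The premises used above can be written as the missing edges of a fixed number of graphs.

**Proposition 2.** *Let $\mathcal P$ be as in Corollary 1. It is undecidable whether the pairwise Markov properties of twelve given maximal ribbonless graphs imply, for $\mathcal P$, that two given variables are independent. If $\mathcal P$ contains all regular Gaussian distributions, the same holds for the global Markov properties.*

*Proof.* We divide the premises of Theorem 1 into twelve families. In each statement with a conditioning node, we call one of the other two nodes its *owner*.

Statements from right and right end pairs are owned by their node $z_t$. They form four families, according as the conditioning node is $v_{t+1}$, $v'_{t+1}$, $z_{t+1}$ with $t$ even, or $z_{t+1}$ with $t$ odd. Left and left end pairs give four more in the same way.

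The ninth family consists of the statements from central pairs and from Step 3 that condition on a base node. The tenth consists of the remaining statements for those pairs. The three-node subpaths of threads involved here are pairwise disjoint, and we take either endpoint as owner. Finally, the statements $\langle y,w_{t+1}\mid w_t\rangle$, owned by $w_{t+1}$, form two families according to the parity of $t$.

Within a family, an owner always has the same conditioning node and occurs in no other role. Draw an arrow from that node to the owner, leave the two endpoints of each statement non-adjacent, and join all other pairs by arcs. The graph has no directed cycles. A non-adjacent pair has at most one ancestor, which is joined to the owner by an arrow and so cannot be a collider next to it. Hence the graph is maximal, and its pairwise Markov property is exactly the family.

This proves the first assertion. For the second, the global properties imply the pairwise ones, and the Gaussian counterexample satisfies the global properties by [18, Theorem 3]. ∎

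### 5.2. Two graphs for Gaussian distributions

For Gaussian distributions two graphs suffice. We need three lemmas. Throughout, "Markov" refers to the global property, and matrices are divided into blocks by the nodes.

A linear change of each $X_v$ preserves all independencies. We may therefore write the covariance matrix as $\Sigma=I+\Delta$, where $\Delta$ has zero diagonal blocks.

**Lemma 6.** *Let $F$ be a bipartite graph with sides $U$ and $W$. For a regular Gaussian distribution the following are equivalent:*

1. *it is Markov with respect to both the undirected and the bidirected graph with skeleton $F$;*
2. *it is Markov with respect to both the orientation of $F$ from $U$ to $W$ and the reverse orientation;*
3. *$\Delta$ vanishes outside the edges of $F$, and $\Delta^2$ is block diagonal.*

*Proof.* Condition 1 says that $\Sigma$ and $\Sigma^{-1}$ both vanish at all pairs of distinct non-adjacent nodes [9, 11]. Suppose that $\Delta$ vanishes outside the edges. Changing the signs of the variables in $W$ turns $I+\Delta$ into $I-\Delta$, so the latter is invertible and

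$$\Sigma^{-1}=(I-\Delta^2)^{-1}-\Delta(I-\Delta^2)^{-1}.$$

The first term has non-zero blocks only within the sides, and the second only between them. Hence $\Sigma^{-1}$ has the required zeros exactly when $\Delta^2$ is block diagonal. So 1 and 3 are equivalent.

Under 2, non-adjacent nodes are independent, and distinct nodes $i,j$ on one side are independent given the other side. Their conditional covariance is $-(\Delta^2)_{ij}$, which gives 3.

Under 3, orient $F$ from $U$ to $W$. Distinct nodes of $U$ are independent. Non-adjacent $i\in U$ and $j\in W$ have zero conditional covariance given the parents of $j$. Distinct $i,j\in W$ have conditional covariance $-(\Delta^2)_{ij}=0$ given their parents. This is the pairwise Markov property, and the global one follows by [18, Theorem 3]. The reverse orientation is symmetric. ∎

A conditional covariance involves walks that retrace their steps as well as paths. The next lemma controls all these walks.

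**Lemma 7.** *From an instance one can compute a square system $\Gamma'$ and an induced path $\gamma$ in it, with endpoints $a,b$ and a non-empty set $C$ of inner nodes, such that:*

1. *if the instance is true, then in every representation of sign $-1$, every walk from $a$ to $b$ with all inner nodes in $C$ has value zero;*
2. *if it is finitely refutable, then there is a matrix representation of sign $-1$ with $R(\gamma)\ne0$.*

*Proof.* Attach the hypercube $\{0,1\}^{N-1}$ to $\Gamma$ by identifying its origin with $w_0$. Let $c_t$ be the vertex whose first $t$ coordinates are one and whose others are zero. Join $c_t$ to $w_{t+1}$ for $1\le t\le N-1$. Mark all pairs at distance two in the cube, and the pairs $\{c_t,w_{t+2}\}$ for $0\le t\le N-2$. Put

$$\gamma=\langle c_0,\dots,c_{N-1},w_N\rangle .$$

The graph remains bipartite. The only new node adjacent to two old nodes is $c_1$, which is adjacent to $w_0$ and $w_2$. That pair was unmarked, and by Lemma 3 its only common neighbour was $w_1$. So the old marked pairs are unaffected.

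Since $\omega$ is induced, the only neighbour of $w_{t+1}$ in the cube is $c_t$. It follows that $\gamma$ is induced, that a marked pair in the cube has just its two common neighbours there, and that $\{c_t,w_{t+2}\}$ has just $c_{t+1}$ and $w_{t+1}$. Thus $\Gamma'$ is a square system.

*Part 1.* Flipping $w_t$ to $c_t$ for $t=1,\dots,N-1$ turns $\omega$ into $\gamma$. Hence $R(\gamma)=0$ by Proposition 1.

On the direct sum of the spaces at the cube vertices, let $E_i$ be the operator whose blocks are the values of the edges in direction $i$. By (1), $E_iE_j=-E_jE_i$ for $i\ne j$. Each $E_i^2$ is block diagonal.

A walk as in part 1 runs within the cube from $c_0$ to $c_{N-1}$ and then takes the edge to $w_N$. It uses every direction of the cube an odd number of times. The corresponding product of the $E_i$ can therefore be rearranged as $\pm DE_1\cdots E_{N-1}$ with $D$ block diagonal. The value of the walk is $\pm D_{c_0c_0}R(\gamma)=0$.

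*Part 2.* Extend the matrix representation of sign $-1$ from Proposition 1. Give the cube edge in direction $i$ at a vertex $x$ the value $(-1)^{x_{i+1}+\dots+x_{N-1}}I$. Every square of the cube then has an odd number of negative edges, and the edges $c_{t-1}c_t$ have value $I$. Put

$$R_{c_tw_{t+1}}=(-1)^tR(w_0,\dots,w_{t+1}),$$

which agrees with the existing value when $t=0$. Then (1) holds for each pair $\{c_t,w_{t+2}\}$, and $R(\gamma)=\pm R(\omega)\ne0$. ∎

Condition 3 of Lemma 6 constrains all pairs on the same side, whereas we wish to constrain only the marked pairs. We therefore enlarge $\Gamma'$ to a bipartite graph $F$ as follows.

- For each node $i$ of $\Gamma'$, add a node $h_i$ on the opposite side, adjacent to $i$.
- For each unmarked pair $\{i,j\}$ on one side of $\Gamma'$, add a node $h_{ij}$ on the opposite side, adjacent to $i$ and $j$.
- Join every two added nodes that lie on opposite sides.

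Then $\Gamma'$ is an induced subgraph of $F$, and no marked pair gains a common neighbour.

**Lemma 8.** *Let $R$ be a matrix representation of $\Gamma'$ of sign $-1$. For all small $\varepsilon>0$, there is a regular Gaussian distribution satisfying the conditions of Lemma 6 for $F$, with $\Delta_{ij}=\varepsilon R_{ij}/2$ on the edges of $\Gamma'$.*

*Proof.* Let $U_0,W_0$ be the sides of $\Gamma'$. Let $M$ be the $U_0\times W_0$ block matrix with blocks $R_{ij}$ on edges and zero elsewhere. By (1) and (2), $MM^\top$ and $M^\top M$ vanish at the marked pairs.

Give each node dimension $d$. We define a matrix $Y$ with rows indexed by $U_0$ and columns by the added nodes opposite $U_0$. For each unmarked pair $\{i,j\}\subseteq U_0$, taken in a fixed order, put

$$Y_{ih_{ij}}=\varepsilon I,\qquad Y_{jh_{ij}}=-\varepsilon(MM^\top)_{ji}.$$

Let $Y$ vanish outside the edges of $F$. Then $\varepsilon^2MM^\top+YY^\top$ is block diagonal, however the remaining blocks $Y_{ih_i}$ are chosen. For small $\varepsilon$, choose these as positive definite square roots so that

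$$\varepsilon^2MM^\top+YY^\top=I.$$

In the same way, construct $Z$, with rows indexed by the added nodes opposite $W_0$ and columns by $W_0$, such that $\varepsilon^2M^\top M+Z^\top Z=I$. Make the total dimensions of the two sides equal by enlarging one added node and padding $Y$ or $Z$ with zeros.

The rows of $(\varepsilon M\ \ Y)$ are orthonormal. Complete them to an orthogonal matrix by further rows $(Z'\ \ D')$. The matrices $Z$ and $Z'$ have the same shape, and $Z'^\top Z'=Z^\top Z$. Hence $Z=GZ'$ for some orthogonal $G$, and

$$O=\begin{pmatrix}\varepsilon M&Y\\ Z&GD'\end{pmatrix}$$

is orthogonal. It vanishes outside the edges of $F$, since its lower right corner is unrestricted. The matrix

$$\Sigma=\begin{pmatrix}I&O/2\\ O^\top/2&I\end{pmatrix}$$

is positive definite and has $\Delta^2=I/4$. ∎

**Theorem 2.** *No algorithm decides, given a bipartite graph $F$ and a statement $\langle a,b\mid C\rangle$, whether the statement holds in every regular Gaussian distribution, with nodes of arbitrary finite dimension, that is Markov with respect to both the undirected and the bidirected graph with skeleton $F$. The same is true with a directed acyclic graph and its reversal in place of these two graphs.*

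*Proof.* Given an instance, take $a,b,C$ from Lemma 7 and $F$ as above. Consider a distribution satisfying the conditions of Lemma 6. Since $a$ and $b$ are non-adjacent, their conditional covariance given $C$ is

$$-\Delta_{aC}(I+\Delta_{CC})^{-1}\Delta_{Cb}.\tag{3}$$

Suppose that the instance is true. As $\Delta^2$ is block diagonal, the blocks of $\Delta$ on $\Gamma'$ form a representation of sign $-1$. By the Cayley–Hamilton theorem, the inverse in (3) is a polynomial in $\Delta_{CC}$. So (3) is a linear combination of values of walks from $a$ to $b$ with inner nodes in $C$. It vanishes by Lemma 7.

Suppose that the instance is finitely refutable. Apply Lemma 8 to the matrix representation of Lemma 7. Expanding (3) in powers of $\varepsilon$ gives

$$\pm(\varepsilon/2)^NR(\gamma)+O(\varepsilon^{N+1}),$$

because $\gamma$ is the unique shortest walk that contributes. This is non-zero for small $\varepsilon$, so the statement fails.

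An algorithm would therefore separate true from finitely refutable instances. Lemma 6 gives the directed version. ∎

### 5.3. Necessity of the assumptions

Unbounded sizes are necessary. With a fixed bound on the numbers of states or on the dimensions, and in particular for scalar Gaussian variables, implication is decidable by [21].

The order in Theorem 1 cannot be lowered. A rule consisting of statements $\langle i,j\mid\varnothing\rangle$ is valid for either class only if its conclusion is a premise, as one sees by making a single pair dependent.

Two graphs are necessary in Theorem 2. For one maximal ancestral graph, the Gaussian consequences of the pairwise Markov property are exactly the $m$-separations. This follows from [18, Theorem 3] and the existence of faithful Gaussian distributions [17].

Two cases are not settled here. The discrete counterexamples of Lemma 5 need not satisfy composition, so we make no claim about the class of distributions that are both positive discrete and compositional. We also do not know whether, for positive discrete distributions, the twelve graphs of Proposition 2 can be reduced to two.

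## References

[1] Bahadur, R.R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford Univ. Press.

[2] Boege, T. (2022). *The Gaussian Conditional Independence Inference Problem*. Ph.D. thesis, Otto-von-Guericke-Universität Magdeburg.

[3] Boege, T., Kahle, T., Kretschmer, A. and Röttger, F. (2023). The geometry of Gaussian double Markovian distributions. *Scand. J. Stat.* **50**.

[4] Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** 2001–2021.

[5] Gurevich, Y. (1966). The word problem for certain classes of semigroups. *Algebra i Logika* **5** 25–35.

[6] Gurevich, Y. and Lewis, H.R. (1984). The word problem for cancellation semigroups with zero. *J. Symbolic Logic* **49** 184–191.

[7] Halmos, P.R. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* **2** 125–134.

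[8] Herrmann, C. (1995). On the undecidability of implications between embedded multivalued database dependencies. *Inform. and Comput.* **122** 221–235.

[9] Kauermann, G. (1996). On a dualization of graphical Gaussian models. *Scand. J. Stat.* **23** 105–116.

[10] Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[11] Lauritzen, S.L. (1996). *Graphical Models*. Oxford Univ. Press.

[12] Lauritzen, S. and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Ann. Statist.* **46** 2251–2278.

[13] Li, C.T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* **69**. arXiv:2205.11461.

[14] Li, C.T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

[15] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

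[16] Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10** 441–451.

[17] Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30** 962–1030.

[18] Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli* **20** 676–696. For an extension to chain mixed graphs, see [12].

[19] Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference* **B** 377–396. Kluwer.

[20] Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *J. Pure Appl. Algebra* **213** 1502–1506.

[21] Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. Univ. California Press.
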